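# Exact conditions for efficiency measurement with zeros in input–output data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeros in input–output data can destroy the properties expected of an efficiency measure. We determine when this can be avoided. Call a measure *local* if it is units invariant and depends only on the feasible activities that dominate the assessed one. The slacks-based and Russell measures and their closest-target variants are local. For a polyhedral production possibility set, we give a necessary and sufficient condition for some local measure to satisfy indication, strong monotonicity and continuity in the assessed activity. One explicit measure has these properties whenever any local measure does. The condition can be tested in polynomial time for the CCR and BCC models. Under constant returns to scale, an assurance region that admits positive weights and does not fix all input weight ratios ensures the condition for all data exactly when it excludes zero weights. Unless P = NP, no local measure with the guarantees of ours has a linear programming formula of polynomial size. We also solve the existence problem for units-invariant measures that need not be local, on closed free-disposal technologies with bounded output sets.

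*Keywords:* Data envelopment analysis, Boundary problem, Slacks-based measure, Strong monotonicity, Assurance region

## 1. Introduction

Data envelopment analysis (DEA), introduced by Charnes et al. (1978), builds a production possibility set (PPS) from observed decision making units (DMUs) and scores each DMU against that set. The standard sets are those of the CCR model and of the BCC model of Banker et al. (1984). Value judgments can be added by confining the input and output weights to an assurance region (AR); see Thompson et al. (1986).

Following Färe and Lovell (1978) and Russell (1988, 1990), a score is expected to identify the efficient activities, to rise with every improvement, to be independent of the units of measurement, and to be continuous. Dmitruk and Koshevoy (1991) characterized the technologies that admit an input measure with the three Färe–Lovell axioms, which include neither units invariance nor continuity. Russell (1990) and Russell and Schworm (2011) found conflicts between continuity and the other axioms when the technology is allowed to vary. On a fixed CCR or BCC set with positive data, however, the slacks-based measure (SBM) of Tone (2001) has all four properties at positive activities.

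Zeros cause a separate difficulty, known as the boundary problem. Levkoff et al. (2012) modified the Russell graph measure to recover indication and weak monotonicity at zero outputs. Hori and Sekitani (2024) imposed an AR that keeps all weights positive. They obtained a closest-target variant of the SBM that extends continuously to zeros and is strongly monotonic when there are no more inputs than outputs. Hori and Sekitani (2026) obtained indication and strong monotonicity for a closest-target Russell measure, assuming that all facet normals are positive. These results concern particular measures under sufficient conditions. They leave open whether the value judgments are needed, or whether a better formula would handle zeros without them.

We answer this question for all units-invariant measures that depend only on the activities dominating the assessed one, which we call local measures. Our main result, Theorem 4, identifies exactly the polyhedral PPSs on which a local measure can have the four properties. It also gives a single measure that has them on every such PPS. It follows that the AR assumptions of Hori and Sekitani (2024) are necessary if all data sets are to be covered, provided that the AR admits positive weights and does not fix every input weight ratio. Our measure is not intended for routine computation, and we prove a complexity barrier to replacing it by a linear programming (LP) formula. Finally, we drop locality and show that existence then depends on the changes of units that leave the PPS unchanged.

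Section 2 states the setting and the axioms. Section 3 contains the main theorem. Section 4 treats assurance regions and computation, and Section 5 treats measures that are not local. Section 6 gives examples. The proofs are in the appendices.

## 2. Preliminary

An activity is a vector $z=(x,y)$ in $\Omega:=\mathbb R^m_+\times(\mathbb R^s_+\setminus\{0\})$. The index $k$ runs over all $m+s$ variables, $e_k$ is a unit vector, and $I(z):=\{k\mid z_k>0\}$. We write $z\preceq z'$ if $x'\le x$ and $y'\ge y$, and $z\prec z'$ if also $z\ne z'$. For a slack vector $d=(d^-,d^+)\ge0$, put $z\oplus d:=(x-d^-,y+d^+)$.

A *polyhedral PPS* is a nonempty set
$$
T=\{z\in\Omega\mid g_l(z):=v^lx-u^ly-\sigma^l\ge0,\ l=1,\dots,L\},\qquad w^l:=(v^l,u^l)\ge0. \tag{1}
$$
We include the inequalities $x_i\ge0$ among the rows. We require each output to have a positive coefficient in some row, so that finite inputs yield bounded outputs.

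The principal example comes from $n$ DMUs $z_j=(x_j,y_j)\in\Omega$ with $x_j\neq0$ and from AR matrices $P$ and $Q$:
$$
T=\Big\{z\in\Omega\ \Big|\ \sum_j\lambda_jx_j-P\alpha\le x,\ \ \sum_j\lambda_jy_j+Q\beta\ge y,\ \ \lambda,\alpha,\beta\ge0\Big\}. \tag{2}
$$
The admissible weights form the cones $V:=\{v\ge0\mid vP\le0\}$ and $U:=\{u\ge0\mid uQ\le0\}$. **We always assume that $V$ and $U$ each contain a positive vector.** By LP duality, (2) has the form (1). Apart from $x_i\ge0$, its rows have $\sigma^l=0$ and are the generators of the cone
$$
\{(v,u)\in V\times U\mid vx_j\ge uy_j,\ j=1,\dots,n\}. \tag{3}
$$
This cone contains a positive vector, so $x\ne0$ throughout (2). Omitting $P$ and $Q$ gives the CCR set, and then adding $\sum_j\lambda_j=1$ gives the BCC set.

For $z\in T$, the dominating set and the set of feasible slacks are
$$
S(z):=\{z'\in T\mid z\preceq z'\}=z\oplus K(z),\qquad K(z):=\{d\ge0\mid w^ld\le g_l(z)\text{ for all }l\}.
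$$
Both are polytopes. The largest feasible slack of variable $k$ is the continuous function
$$
\delta_k(z)=\min\{g_l(z)/w^l_k\mid w^l_k>0\}.
$$
Variable $k$ is *improvable* at $z$ if $\delta_k(z)>0$, that is, if no row tight at $z$ has $w^l_k>0$. Let $J(z)$ be the set of improvable variables. The activity $z$ is *efficient* if $S(z)=\{z\}$, or equivalently $J(z)=\emptyset$. The efficient activities form a closed subset $\partial^s(T)$ of $T$.

An efficiency measure assigns a score $F(z;T)\in[0,1]$ to each $z\in T$. We omit $T$ when it is fixed, and we consider the following axioms on $T$.

- **Indication (I):** $F(z)=1$ if and only if $z\in\partial^s(T)$.
- **Strong monotonicity (SM):** $z\prec z'$ implies $F(z)<F(z')$.
- **Weak monotonicity (WM):** $z\preceq z'$ implies $F(z)\le F(z')$.
- **Continuity (C):** $F(\cdot\,;T)$ is continuous on $T$, including at activities with zeros.

A measure is *units invariant* if $F(Dz;DT)=F(z;T)$ for every positive diagonal matrix $D$. It is *local* if it is units invariant and $F(z;T)=F(z;T')$ whenever $z$ has the same dominating set in $T$ and $T'$. Since $z$ is the least element of $S(z)$, a local measure satisfies
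$$
S(z')=DS(z)\ \Longrightarrow\ F(z';T)=F(Dz;DT)=F(z;T). \tag{4}
$$
The SBM, BRWZ, Russell and radial measures are local when their targets are required to lie in $T$. So are their closest-target versions and the measure of Levkoff et al. (2012). Measures that take weights from the whole sample, such as the range adjusted measure of Cooper et al. (1999), are not local.

## 3. Local measures with zeros in input–output data

We call a polyhedral PPS *regular* if every efficient activity $\bar z$ has a neighborhood in which
$$
J(z)\cap I(\bar z)\ne\emptyset\quad\text{for every inefficient }z\in T. \tag{5}
$$
In words, any inefficiency near $\bar z$ can be seen in a variable that is positive at $\bar z$. Condition (5) is automatic when $\bar z$ has no zeros. It can also be stated in terms of weights.

**Lemma 1.** *A polyhedral PPS $T$ fails to be regular if and only if there are an efficient $\bar z\in T$, an inefficient $p\in T$ and a vector $w=(v,u)\ge0$, positive on $I(\bar z)$, such that both $\bar z$ and $p$ minimize $vx-uy$ over $T$.*

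The proof is in Appendix A. We call such a triple $(\bar z,p,w)$ an *obstruction*.

We now construct the measure. Give variable $k$ the scale
$$
\nu_k(z):=\max\{z'_k\mid z'\in S(z)\}.
$$
This equals $z_k$ for an input and $z_k+\delta_k(z)$ for an output, so $\nu_k$ is continuous and $\nu_k\ge\delta_k$. Coordinatewise improvement potentials of this kind were used by Bogetoft and Hougaard (1999).

Fix $\omega\in\mathbb R^{m+s}_{++}$. Starting from $z$, improve every variable $k$ at the constant speed $\omega_k\nu_k(z)$ for as long as it remains improvable. Tight rows stay tight, so a variable that has stopped never restarts. The path therefore has at most $m+s$ linear pieces. It reaches an efficient activity $\pi(z,\omega)$ at a time
$$
\tau(z,\omega)\le1/\min_k\omega_k .
$$
This is a lexicographic projection of the kind studied by Korhonen et al. (2018) and Lozano and Soltani (2018). It is also the progressive filling procedure for max–min fairness (Bertsekas and Gallager, 1992). We need two properties of its finishing time.

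**Lemma 2.** *If $T$ is regular, then $\tau$ is continuous on $T\times\mathbb R^{m+s}_{++}$.*

**Lemma 3.** *If $T$ is regular and $z\prec z'$ in $T$, then $\tau(z,\omega)\ne\tau(z',\omega)$ for some $\omega$.*

Both proofs are in Appendix A.

The finishing time need not be monotonic in $z$, so we measure how much it can vary along a chain of improvements. Put
$$
c(z,z'):=\sup_{\omega\ge\mathbf 1}\frac{|\tau(z,\omega)-\tau(z',\omega)|}{\|\omega\|_\infty}\in[0,1],
$$
$$
f_h(z):=\sup\Big\{\sum_{j=1}^hc(z^{j-1},z^j)\ \Big|\ z\preceq z^0\preceq\dots\preceq z^h\text{ in }T\Big\}\in[0,h],
$$
and
$$
F^*(z;T):=1-\sum_{h=1}^\infty2^{-h-1}f_h(z)\in[0,1]. \tag{6}
$$
The summation over $h$ is modeled on the size function of Whitney (1933).

**Theorem 4.** *The measure $F^*$ is local and satisfies (I) and (WM) on every polyhedral PPS. For each polyhedral PPS $T$, the following are equivalent.*

*(a) $T$ is regular.*

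*(b) Some local measure satisfies (I) and (C) on $T$.*

*(c) Some local measure satisfies (SM) and (C) on $T$.*

*(d) $F^*$ satisfies (I), (SM) and (C) on $T$.*

The proof is in Appendix A.

The measures in (b) and (c) may be designed for the particular set $T$, and they need only be defined on $T$ and its rescaled copies. Thus, if $T$ is not regular, no objective function, target rule or convention for zeros can repair a local measure. If $T$ is regular, the single formula (6) works for all $m$ and $s$, even when $T$ has weakly efficient facets.

## 4. Assurance regions and computation

Hori and Sekitani (2024, conditions (32) and (33)) assume that
$$
V\setminus\{0\}\subseteq\mathbb R^m_{++}\quad\text{and}\quad U\setminus\{0\}\subseteq\mathbb R^s_{++}. \tag{7}
$$

**Theorem 5.** *If (7) holds, then the PPS (2) is regular for every data set. If (7) fails and $V$ contains two linearly independent vectors, then there is a data set with at most two DMUs for which (2) is not regular.*

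The proof is in Appendix B. By Theorem 4, no local measure can weaken (7) and still cover all data, except possibly when the AR fixes all input weight ratios. For a given data set an AR may be unnecessary, and this can be checked.

**Theorem 6.** *A CCR or BCC set $T$ fails to be regular if and only if some efficient DMU $z_o$ minimizes $vx-uy$ over $T$ for a vector $(v,u)\ge0$ that is positive on $I(z_o)$ and satisfies one of the following:*

*(i) $v_i=0$ for some input $i$;*

*(ii) $u_r=0$ for some output $r$ that is produced by a DMU which is also a minimizer.*

*Once the efficient DMUs are known, regularity can be decided by at most $n(m+ns)$ linear feasibility problems.*

The proof is in Appendix B.

Under (7), the measures of Hori and Sekitani (2024) are computed from at most $m+s$ LPs. One may ask whether (6) can be replaced by a formula of that kind. Suppose that we are given rational BCC data and a segment $z(t)$, $0\le t\le1$, in the PPS, with rational endpoints. We say that $F$ has an *LP formula* if a polynomial-time algorithm always produces

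- LPs whose coefficients are rational functions of $t$, listed coefficient by coefficient, and
- an expression in their optimal values, written out using $+,-,\times,\div,\max,\min$,

such that the expression equals $F(z(t))$ for all small $t>0$. The SBM and the measures just mentioned have this form.

**Theorem 7.** *Let $F$ be a local measure that satisfies (I) and (WM) on every BCC set and (C) on every regular BCC set, in all dimensions. Given data and a segment as above, it is NP-hard to decide whether $F(z(t))$ fails to converge to $1$ as $t\downarrow0$. Hence $F$ has no LP formula unless $\mathrm P=\mathrm{NP}$.*

The proof is in Appendix B.

## 5. Measures that are not local

When regularity fails, one may give up locality and keep the other axioms. The existence problem can then be solved without convexity.

A *general PPS* is a relatively closed set $T\subseteq\Omega$ with the following properties:

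- If $z\in\Omega$ and $z\preceq z'\in T$, then $z\in T$.
- Each output set $\{y\mid(x,y)\in T\}$ is bounded.
- Each output is positive somewhere in $T$.

Dominating sets, efficiency and the axioms are defined as before. Let $\mathcal G(T)$ be the group of positive diagonal matrices $D$ with $DT=T$. A function on $T$ extends to a units-invariant measure on the rescaled copies of $T$ exactly when it is $\mathcal G(T)$-invariant.

The group *acts properly* if the following holds. Whenever $D^{(h)}\in\mathcal G(T)$ and both $z^h$ and $D^{(h)}z^h$ converge in $T$, a subsequence of $D^{(h)}$ converges to a positive diagonal matrix.

**Theorem 8.** *A general PPS $T$ admits a units-invariant measure satisfying (I), (SM) and (C) if and only if $\partial^s(T)$ is closed in $T$ and $\mathcal G(T)$ acts properly.*

The proof is in Appendix C.

For the PPS (2), the answer is explicit. Let $\mathcal E$ contain one vector from each efficient extreme ray of the closure of $T$. Define a matrix $\Gamma$ with unit diagonal and off-diagonal entries
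$$
\Gamma_{kk'}:=\max\{q_k/q_{k'}\mid q\in\mathcal E,\ q_k>0,\ q_{k'}>0\},\qquad\max\emptyset:=0.
$$
If $\Gamma$ is irreducible, take its lowest power whose first column is positive. Let $(\hat v,\hat u)$ consist of the reciprocals of the entries of that column.

**Theorem 9.** *Let $T$ be given by (2), with each output positive somewhere in $T$. If $\Gamma$ is reducible, then no units-invariant measure satisfies (SM) on $T$. If $\Gamma$ is irreducible, then*
$$
F^\sharp(z):=\min\Big\{\frac{\hat vx'}{\hat vx}\cdot\frac{\hat uy}{\hat uy'}\ \Big|\ (x',y')\in S(z)\Big\} \tag{8}
$$
*is units invariant and satisfies (I), (SM) and (C) on $T$.*

The proof is in Appendix C.

Problem (8) is linear fractional, so it reduces to one LP. Without an AR, $\mathcal E$ consists of the extreme efficient DMUs, and the weights can be computed in polynomial time. Common weights are familiar from Cooper et al. (1999). Those in (8) depend on $T$ alone, so adding inefficient DMUs does not change them.

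## 6. An illustrative example

Table 1 lists the eight DMUs of Hori and Sekitani (2024). With their AR, $1\le v_2/v_1\le2$ and $1\le u_2/u_1\le2$, the PPS is regular by Theorem 5. We examine what happens when the AR is removed.

*Table 1: Data and the values of a supporting function*

| DMU | A | B | C | D | E | F | G | H |
|---|---|---|---|---|---|---|---|---|
| $x_1$ | 4 | 6 | 8 | 8 | 2 | 3 | 0 | 3 |
| $x_2$ | 3 | 20 | 1 | 1 | 4 | 20 | 10 | 10 |
| $y_1$ | 2 | 1 | 6 | 6 | 1 | 1 | 1 | 1 |
| $y_2$ | 3 | 1 | 2 | 1 | 4 | 1 | 0 | 1 |
| $59x_1+8x_2-80y_1$ | 100 | 434 | 0 | 0 | 70 | 257 | 0 | 177 |

In the CCR set, the efficient DMUs are C, E and G. The last row shows that $(z_G,z_D,(59,8,80,0))$ is an obstruction. For $p_t=(1-t)z_G+tz_D$ with $0<t\le1$, we have
$$
S(p_t)=\{(8t,\ 10-9t,\ 1+5t,\ \eta)\mid t\le\eta\le2t\}.
$$
These sets differ only by changes of units. Every local measure therefore gives $p_t$ the score of DMU D, however close $p_t$ is to the efficient DMU G. For the SBM that score is $2/3$. The matrix $\Gamma$ is irreducible and gives $(\hat v,\hat u)=(1,\frac12,\frac43,\frac12)$. Hence $F^\sharp(p_t)=(8+43t)/(8+46t)$, which tends to $1$.

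Regularity can also hold with zeros and no AR. The DMUs $(4,0;1)$ and $(2,2;1)$ generate the CCR set
$$
T=\{z\in\Omega\mid x_1+x_2\ge4y,\ x_1\ge2y\}.
$$
The only efficient activities with a zero are the multiples of $(4,0;1)$. The output is improvable at every inefficient activity near them, so $T$ is regular. The positivity assumptions of Hori and Sekitani (2024, 2026) fail here. The CCR score of the inefficient activity $(2,3;1)$ is $1$, and the SBM score of $(4,t;1)$ is $1/2$ for all $0<t\le4$. Nevertheless, $F^*$ satisfies (I), (SM) and (C) on $T$.

## 7. Conclusion

On a polyhedral PPS, a local measure can satisfy indication, strong monotonicity and continuity in the presence of zeros exactly when the PPS is regular. One measure serves all regular sets. For CCR and BCC data, regularity can be tested by LP. If the test fails, an analyst who wants these axioms and units invariance must either change the PPS, for example by an AR satisfying (7), or use information from outside the dominating set, as in (8).

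The measure $F^*$ settles existence. It is not defined by a closest target, and we give no efficient algorithm for it. Theorem 7 limits what a universal formula can achieve, but it leaves room for LP formulas on particular classes of regular sets.

## References

Banker, R.D., Charnes, A., Cooper, W.W. (1984). Some models for estimating technical and scale inefficiencies in data envelopment analysis. *Management Science* 30, 1078–1092.

Bertsekas, D., Gallager, R. (1992). *Data Networks*, 2nd ed. Prentice Hall.

Bogetoft, P., Hougaard, J.L. (1999). Efficiency evaluations based on potential (non-proportional) improvements. *Journal of Productivity Analysis* 12, 233–247.

Charnes, A., Cooper, W.W., Rhodes, E. (1978). Measuring the efficiency of decision making units. *European Journal of Operational Research* 2, 429–444.

Cooper, W.W., Park, K.S., Pastor, J.T. (1999). RAM: A range adjusted measure of inefficiency for use with additive models, and relations to other models and measures in DEA. *Journal of Productivity Analysis* 11, 5–42.

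Dmitruk, A.V., Koshevoy, G.A. (1991). On the existence of a technical efficiency criterion. *Journal of Economic Theory* 55, 121–144.

Färe, R., Lovell, C.A.K. (1978). Measuring the technical efficiency of production. *Journal of Economic Theory* 19, 150–162.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 263–265.

Hori, A., Sekitani, K. (2024). Variants of the slacks-based measure with assurance region and zeros in input–output data. arXiv:2404.14820.

Hori, A., Sekitani, K. (2026). A closer target setting approach to boundary problems with the Russell graph measure. arXiv:2605.05860.

Jeroslow, R.G. (1973). Asymptotic linear programming. *Operations Research* 21, 1128–1141.

Korhonen, P.J., Dehnokhalaji, A., Nasrabadi, N. (2018). A lexicographic radial projection onto the efficient frontier in data envelopment analysis. *European Journal of Operational Research* 265, 1005–1012.

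Levin, V.L. (1983). A continuous utility theorem for closed preorders on a σ-compact metrizable space. *Soviet Mathematics Doklady* 28, 715–718.

Levkoff, S.B., Russell, R.R., Schworm, W. (2012). Boundary problems with the "Russell" graph measure of technical efficiency: A refinement. *Journal of Productivity Analysis* 37, 239–248.

Lozano, S., Soltani, N. (2018). DEA target setting using lexicographic and endogenous directional distance function approaches. *Journal of Productivity Analysis* 50, 55–70.

Russell, R.R. (1988). On the axiomatic approach to the measurement of technical efficiency. In W. Eichhorn (Ed.), *Measurement in Economics*. Physica, 207–217.

Russell, R.R. (1990). Continuity of measures of technical efficiency. *Journal of Economic Theory* 51, 255–267.

Russell, R.R., Schworm, W. (2011). Properties of inefficiency indexes on ⟨input, output⟩ space. *Journal of Productivity Analysis* 36, 143–156.

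Thompson, R.G., Singleton, F.D., Thrall, R.M., Smith, B.A. (1986). Comparative site evaluations for locating a high-energy physics lab in Texas. *Interfaces* 16(6), 35–49.

Tone, K. (2001). A slacks-based measure of efficiency in data envelopment analysis. *European Journal of Operational Research* 130, 498–509.

Whitney, H. (1933). Regular families of curves. *Annals of Mathematics* 34, 244–270.

## Appendix A. Proofs of Lemmas 1–3 and Theorem 4

We use the following consequence of Hoffman (1952). A polytope defined by a fixed constraint matrix varies continuously in the Hausdorff metric with the right-hand side, as long as it is nonempty. The maximum of a continuous function over such a polytope therefore also varies continuously.

### A.1. Proof of Lemma 1

Let $(\bar z,p,w)$ be an obstruction, and put $p_t:=(1-t)\bar z+tp$ for $0<t\le1$. Choose $q\in T$ with $p\prec q$. Then $p_t\prec(1-t)\bar z+tq\in T$, so $p_t$ is inefficient. Since $p_t$ minimizes $vx-uy$, no variable with $w_k>0$ is improvable at $p_t$. Thus $J(p_t)\cap I(\bar z)=\emptyset$ and $p_t\to\bar z$, which violates (5).

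Conversely, let inefficient activities $p^h$ converge to an efficient $\bar z$, with $J(p^h)\cap I(\bar z)=\emptyset$. After passing to a subsequence, the same rows are tight at every $p^h$. These rows are tight at $\bar z$, and each $k\in I(\bar z)$ has a positive coefficient in one of them. If $w$ is the sum of their coefficient vectors, then $(\bar z,p^1,w)$ is an obstruction. ∎

### A.2. Proof of Lemma 2

Let $B:=\{k\mid\nu_k(z)>0\}$. This set is nonempty because $y\ne0$. For $k\in B$, let $t_k\ge0$ be the time at which variable $k$ stops. Then $\tau(z,\omega)=\max_{k\in B}t_k$. The final slack is $d_k=\omega_k\nu_k(z)t_k$ on $B$ and $d_k=0$ elsewhere. The stopping times satisfy the usual bottleneck condition:

> $(*)$ $d\in K(z)$, and for each $k\in B$ there is a row $l$ such that $w^l_k>0$, $w^ld=g_l(z)$, and $t_j\le t_k$ for all $j\in B$ with $w^l_j>0$.

Indeed, take a row with $w^l_k>0$ that is tight at time $t_k$. Every variable in that row has stopped by then.

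Condition $(*)$ determines $(t_k)_{k\in B}$. Suppose that $t\ne t'$ both satisfy it, with slacks $d$ and $d'$. Among the indices with $t_k\ne t'_k$, choose $k$ minimizing $\min\{t_k,t'_k\}$, and assume by symmetry that $t_k<t'_k$. Let $l$ be the row that $(*)$ gives for $t$ and $k$. We have $w^ld'\le w^ld$ and $w^l_kd'_k>w^l_kd_k$. Hence some $j\in B$ with $w^l_j>0$ has $t'_j<t_j\le t_k$, contrary to the choice of $k$.

Now let $(z^h,\omega^h)\to(z,\omega)$. It suffices to show that every subsequence has a further subsequence along which $\tau(z^h,\omega^h)\to\tau(z,\omega)$. The stopping times are bounded and $\nu$ is continuous. We may therefore assume that

- the set $\{k\mid\nu_k(z^h)>0\}$ is independent of $h$ and contains $B$,
- the rows chosen in $(*)$ are independent of $h$, and
- all stopping times $t^h_k$ converge.

For $k\notin B$, we have $0\le d^h_k\le\nu_k(z^h)\to0$. Hence the limits of $t^h_k$, $k\in B$, satisfy $(*)$ for $(z,\omega)$. By uniqueness, $t^h_k\to t_k$ for every $k\in B$, and so
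$$
\theta^h:=\max_{k\in B}t^h_k\to\tau(z,\omega).
$$

Let $q^h$ be the point of the $h$th path at time $\theta^h$, and let $\bar z:=\pi(z,\omega)$. The coordinates of $q^h$ in $B$ converge to those of $\bar z$. The other coordinates are at most $\nu_k(z^h)\to0$, and they vanish at $\bar z$. Thus $q^h\to\bar z$ and $I(\bar z)\subseteq B$. No variable in $B$ is improvable at $q^h$. By regularity, $q^h$ is efficient for large $h$, and then $\tau(z^h,\omega^h)=\theta^h$. ∎

### A.3. Proof of Lemma 3

Suppose that $z\prec z'$ and $\tau(z,\cdot)=\tau(z',\cdot)$. We show that $T$ is not regular. Define
$$
A(z):=\{(d_k/\nu_k(z))_k\mid d\in K(z)\},\qquad0/0:=0.
$$
This polytope contains every nonnegative vector below one of its points. Its maximal points correspond to the efficient points of $S(z)$, so they form a closed set.

*Step 1: $A(z)=A(z')$.* Let $a$ be maximal in $A(z)$. By convexity, some $a^\circ\in A(z)$ has support $J(z)$. Choose a maximal point $b^h\ge(1-1/h)a+a^\circ/h$ of $A(z)$. Its support is $J(z)$. Every limit point of $(b^h)$ is at least $a$, so $b^h\to a$.

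Obtain $\omega^h$ from $b^h$ by replacing its zero entries by $1/h$. The path for $(z,\omega^h)$ runs straight to the efficient activity represented by $b^h$, so $\tau(z,\omega^h)\le1$. Therefore $\tau(z',\omega^h)\le1$. The endpoint of the path for $(z',\omega^h)$ then gives a maximal point of $A(z')$ that is at most $\omega^h$. Passing to a limit, we obtain a maximal point $a'\le a$ of $A(z')$.

By symmetry, $A(z)$ has a maximal point $a''\le a'$. Maximality of $a''$ gives $a''=a'=a$. Thus every maximal point of $A(z)$ lies in $A(z')$, and $A(z)\subseteq A(z')$. The reverse inclusion follows in the same way. Write $A$ for the common set.

*Step 2: $S(z')=DS(z)$ for a diagonal $D$ with entries in $(0,1]$.* Put $\rho_k:=\max\{a_k\mid a\in A\}$. The point of $S(z)$ represented by $a\in A$ has coordinates
$$
\nu_k(z)(1-a_k)\ \text{ for inputs},\qquad\nu_k(z)(1-\rho_k+a_k)\ \text{ for outputs}.
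$$
The same formulas hold for $z'$. Since $S(z')\subseteq S(z)$, we have $\nu(z')\le\nu(z)$.

If $\nu_k(z')=0$, then $\rho_k=0$. Coordinate $k$ is then constant on $S(z)$ and equal to $z'_k=0$, so $\nu_k(z)=0$. We may therefore take $D_k:=\nu_k(z')/\nu_k(z)$ when $\nu_k(z)>0$, and $D_k:=1$ otherwise. Taking $a=0$ gives $z'=Dz$.

*Step 3: (5) fails.* Let $Z:=\{k\mid D_k<1\}$. Since $z\prec Dz$, every output in $Z$ vanishes at $z$, and some input in $Z$ is positive at $z$.

Choose $d\in K(z)$ that maximizes $\sum_{k\notin Z}d_k$ and vanishes on $Z$. Put $p:=z\oplus d$. Then $J(p)\subseteq Z$. Since $p$ agrees with $z$ on $Z$, we have $p\prec Dp\in S(z')$. Hence $p$ is inefficient.

For every $q\in S(z)$, we have $Dq\in S(z')\subseteq S(z)$ and
$$
S(Dq)=\{q'\in DS(z)\mid Dq\preceq q'\}=DS(q).
$$
By induction, $D^hp\in S(z)$ and $\delta_k(D^hp)=D_k^h\,\delta_k(p)$ for all $k$ and $h$. Thus each $D^hp$ is inefficient, with $J(D^hp)\subseteq Z$. These activities converge to some $\bar z\in S(z)$ that vanishes on $Z$. Continuity of $\delta$ gives $\delta(\bar z)=0$, so $\bar z$ is efficient. This violates (5). ∎

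### A.4. Proof of Theorem 4

*Properties on every polyhedral PPS.* The path from an activity $q$ is determined by $S(q)$ and $\omega$. A change of units rescales the path and leaves $\tau(q,\omega)$ unchanged. Since $S(z)$ determines $S(q)$ for every $q\in S(z)$, the measure $F^*$ is local.

If $z\preceq z'$, then every chain for $z'$ is a chain for $z$. Hence $f_h(z)\ge f_h(z')$, which gives (WM). If $z$ is efficient, then $f_h(z)=0$ for all $h$. Otherwise,
$$
f_1(z)\ge c(z,\pi(z,\mathbf 1))\ge\tau(z,\mathbf 1)>0.
$$
This gives (I).

*(a) implies (d).* In the definition of $c$, the vectors with $\|\omega\|_\infty>M$ contribute at most $1/M$. The supremum over the remaining compact set is continuous by Lemma 2. Hence $c$ is a uniform limit of continuous functions, and so it is continuous.

The chains defining $f_h(z)$ correspond to the points of the polytope
$$
\{(d^0,\dots,d^h)\mid0\le d^0\le\dots\le d^h,\ \ w^ld^h\le g_l(z)\text{ for all }l\}.
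$$
Thus $f_h$ is continuous by Hoffman's theorem. The series (6) converges uniformly, which proves (C).

Let $z\prec z'$. Lemma 3 and the identity $\tau(z,\lambda\omega)=\tau(z,\omega)/\lambda$ give $\gamma:=c(z,z')>0$. Placing $z$ and $z'$ in front of a chain for $z'$ shows that
$$
f_{h+2}(z)\ge\gamma+f_h(z').
$$
Suppose that $F^*(z)=F^*(z')$. Then $f_h(z)=f_h(z')$ for every $h$, and induction gives
$$
f_{2h+1}(z)\ge h\gamma. \tag{9}
$$

The function $c$ is uniformly continuous on $S(z)\times S(z)$ and vanishes on the diagonal. Choose $\eta>0$ such that $c\le\gamma/4$ for pairs at $\ell_1$-distance at most $\eta$. The steps of any chain in $S(z)$ have total $\ell_1$-length at most $\Delta:=\sum_k\delta_k(z)$. Hence at most $\Delta/\eta$ steps are longer than $\eta$. Since $c\le1$,
$$
f_{2h+1}(z)\le(2h+1)\gamma/4+\Delta/\eta .
$$
This contradicts (9) for large $h$. Therefore (SM) holds.

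*(d) implies (b) and (c)* because $F^*$ is local.

*Each of (b) and (c) implies (a).* Suppose that $T$ is not regular, and let $F$ be a local measure satisfying (C) on $T$. Take an obstruction $(\bar z,p,w)$ and the activities $p_t$ of Appendix A.1. Let $L_0$ be the set of rows tight at $\bar z$, and put
$$
K_0:=\{d\ge0\mid w^ld\le g_l(p),\ l\in L_0\}.
$$
Since $\bar z$ is efficient, every variable has a positive coefficient in some row of $L_0$. Hence $K_0$ is bounded.

For $l\in L_0$, we have $g_l(p_t)=tg_l(p)$. For $l\notin L_0$, we have $g_l(p_t)\to g_l(\bar z)>0$. It follows that $K(p_t)=tK_0$ for all small $t>0$. By Appendix A.1, $K_0\ne\{0\}$, and every vector of $K_0$ vanishes on $I(\bar z)$.

Fix $d\in K_0$ and put $q_t:=p_t\oplus td$. Then
$$
S(q_t)=\{p_t\oplus td'\mid d\le d'\in K_0\}.
$$
For $k\in I(\bar z)$, coordinate $k$ of such a point equals $(p_t)_k>0$. For $k\notin I(\bar z)$, it equals $t\,(p\oplus d')_k$. Thus the sets $S(q_t)$, for small $t>0$, differ only by changes of units.

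By (4), $F(q_t)$ is independent of $t$. Since $q_t\to\bar z$, axiom (C) gives $F(q_t)=F(\bar z)$. As $d$ was arbitrary, $F$ equals $F(\bar z)$ on all of $S(p_t)$. Since $p_t$ is inefficient and $\bar z$ is efficient, both (I) and (SM) fail. ∎

## Appendix B. Proofs of Theorems 5–7

### B.1. Proof of Theorem 5

Assume (7), and let $(v,u)\ne0$ be a generator of (3). If $v=0$, then $uy_j\le0$, and (7) forces $u=0$. Hence $v>0$. If $u=0$, then the row is never tight on $T$, because $x\ne0$. Thus a generator that is tight at some $z\in T$ is positive, and $z$ is then efficient.

At an inefficient activity, only the rows $x_i\ge0$ can therefore be tight, so every output is improvable. Since $I(\bar z)$ always contains an output, $T$ is regular.

Now assume that (7) fails, and fix a positive $\bar u\in U$.

First suppose that some $v\in V\setminus\{0\}$ has $v_i=0$. Take the single DMU $\bar z=(\bar x,\mathbf 1)$, where $\bar x$ is the indicator vector of the support of $v$. For any $v'\in V$ with $v'\bar x>0$, scale $\bar u$ so that $\bar u\mathbf 1=v'\bar x$. Then $\bar z$ minimizes $v'x-\bar uy$ over $T$. A positive $v'$ shows that $\bar z$ is efficient. The choice $v'=v$ gives an obstruction with $p=\bar z+e_i$.

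Otherwise, every nonzero vector of $V$ is positive, and some $u\in U\setminus\{0\}$ has $u_r=0$. Take linearly independent $v,v'\in V$. Choose positive input vectors $\bar x,\tilde x$ with
$$
v\bar x=v\tilde x,\qquad v'\bar x<v'\tilde x.
$$
Let $\bar y$ be the indicator vector of the support of $u$. Scale $u$ and $\bar u$ so that $u\bar y=v\bar x$ and $\bar u\bar y=v'\bar x$. Put $\tilde y:=\bar y+\eta e_r$, with $\eta>0$ so small that $\bar u\tilde y\le v'\tilde x$.

For the two DMUs $(\bar x,\bar y)$ and $(\tilde x,\tilde y)$, both $(v,u)$ and $(v',\bar u)$ belong to (3). The second vector is positive and shows that $\bar z:=(\bar x,\bar y)$ is efficient. The first gives an obstruction with the inefficient activity $p=(\tilde x,\bar y)$. ∎

### B.2. Proof of Theorem 6

In case (i), take $p=z_o+e_i$. In case (ii), obtain $p$ from the minimizing DMU that produces output $r$ by halving that output. In both cases, $(z_o,p,(v,u))$ is an obstruction.

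Conversely, let $(\bar z,p,w)$ be an obstruction. Every efficient activity equals $\sum_j\lambda_jz_j$ for an admissible $\lambda$. Each DMU with $\lambda_j>0$ is efficient, and its support lies in the support of that activity. If the activity minimizes $vx-uy$, then so does each of these DMUs. In the CCR case, this is because an attained minimum is $0$. Applying these facts to $\bar z$ gives the required $z_o$.

Choose an efficient $q$ with $p\prec q$. Then $q$ is also a minimizer, so $w_k=0$ for any variable $k$ in which $q$ and $p$ differ. If $k$ is an input, then (i) holds. If $k$ is an output, then $q_k>0$. Some DMU in the representation of $q$ then produces that output, and (ii) holds.

Fix $o$, and fix either $i$ or a pair consisting of $r$ and a DMU that produces output $r$. Positivity on $I(z_o)$ can be written as $w_k\ge1$. Minimization is expressed by $vx_j-uy_j\ge\sigma$ for all $j$, with equality for the chosen DMUs and with $\sigma=0$ in the CCR case. This gives at most $n(m+ns)$ linear systems. ∎

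### B.3. Proof of Theorem 7

*Construction.* Take a 3SAT instance with $N$ variables and three distinct variables in each clause. Give the literals of variable $i$ the values $\xi_i$ and $1-\xi_i$. Let $X$ be the set of $\xi\in[0,1]^N$ for which the values in each clause sum to at least $1$. This set contains $\frac12\mathbf 1$. Put
$$
\varphi(\xi):=\sum_i\min\{\xi_i,1-\xi_i\}.
$$
If the instance is satisfiable, then $\varphi$ vanishes at a point of $X$. Otherwise $\varphi\ge1$ on $X$. Indeed, rounding $\xi$ violates some clause, and the three literals of that clause have the values $\min\{\xi_i,1-\xi_i\}$.

Consider the polytope
$$
Y:=\{(\xi,\mathbf 1-\xi,a,b)\mid\xi\in X,\ 0\le a\le\varphi(\xi),\ b\ge0,\ a+b\le1\}.
$$
Introduce nonnegative variables for the minima and for the slacks of all inequalities. All variables have polynomial bounds. After adding one more slack variable and rescaling, we obtain
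$$
Y=\Big\{H\lambda\ \Big|\ \lambda\ge0,\ \sum_j\lambda_j=1,\ W\lambda=0\Big\},
$$
where $H\ge0$ and $W$ are integer matrices constructed in polynomial time.

Let $M$ be an integer exceeding the absolute values of the entries of $W$, and let $y_0:=(1,\dots,1,0)$. Writing $H_j$ and $W_j$ for the columns, let $T$ be the BCC set of the DMUs
$$
z_0=(M\mathbf 1,M\mathbf 1,1,2;\ y_0),\qquad z_j=(M\mathbf 1+W_j,\ M\mathbf 1-W_j,\ 2,1;\ y_0+H_j).
$$
Put $x(t):=(M\mathbf 1,M\mathbf 1,1+t,2-t)$ and $z(t):=(x(t),y_0)$.

A convex combination of the DMUs that uses at most $x(t)$ uses exactly $x(t)$. This happens precisely when it gives weight $1-t$ to $z_0$ and its other weights satisfy $W\lambda=0$. Hence $z(t)\in T$, and
$$
S(z(t))=\{(x(t),\,y_0+td)\mid0\le d\le\kappa\text{ for some }\kappa\in Y\}. \tag{10}
$$
In particular, $z(0)$ is efficient.

*Satisfiable instances.* Let $\xi$ be a satisfying $0$–$1$ vector, and put
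$$
q_t:=(x(t),\,y_0+t(\xi,\mathbf 1-\xi,0,0)).
$$
By (10), $S(q_t)$ is a segment on which the last output ranges over $[0,t]$. All other coordinates are fixed and positive on this segment. By (4) and (I), $F(q_t)$ is a constant less than $1$ for $0<t\le1$. By (WM), $F(z(t))$ is at most that constant.

*Unsatisfiable instances.* Let $T'$ be the BCC set generated by $z_0$ and the activities $(x(1),y_0+\kappa)$, where $\kappa$ runs over the vertices of $Y$. This set is used only in the proof. The dominating set of $z(t)$ in $T'$ is again (10).

We claim that $T'$ is regular. Its efficient activities are convex combinations of its DMUs, so they are positive except possibly in the last output. It therefore suffices to exclude an activity $p\in T'$ at which the last output is the only improvable variable.

Such a $p$ would be dominated by an efficient activity
$$
(x(t),\,y_0+t(\xi,\mathbf 1-\xi,a,b)),\qquad(\xi,\mathbf 1-\xi,a,b)\in Y,
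$$
which differs from $p$ only in the last output. In particular, $tb>0$. Since $\varphi(\xi)\ge1$, replacing $(a,b)$ by $(a+\epsilon,b-\epsilon)$ stays within $Y$ for small $\epsilon>0$. The new activity still dominates $p$ and improves the next-to-last output. This is a contradiction, so $T'$ is regular.

Locality, (C) and (I) now give
$$
F(z(t);T)=F(z(t);T')\to F(z(0);T')=1.
$$
Thus $F(z(t);T)$ fails to converge to $1$ exactly when the instance is satisfiable.

*LP formulas.* We use the standard argument of asymptotic linear programming (Jeroslow, 1973). Put the LPs in standard form and clear denominators. All subdeterminants of their coefficient arrays, including the objectives and right-hand sides, are polynomials in $t$ of polynomial degree and coefficient size. By Cauchy's root bound, we can compute a rational $t_0>0$ of polynomial size such that no denominator and no nonzero subdeterminant vanishes on $(0,t_0]$.

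A basis that is optimal at $t_0$ is then optimal throughout $(0,t_0]$. The optimal values can therefore be computed as rational functions of $t$ in polynomial time. The given expression can also be evaluated for small $t$, with each maximum or minimum decided by lowest-order coefficients. Its limit is then computable in polynomial time, which would decide 3SAT. ∎

## Appendix C. Proofs of Theorems 8 and 9

### C.1. Proof of Theorem 8

*Necessity.* By (I) and (C), $\partial^s(T)=F^{-1}(1)$ is closed. Let $z^h\to z$ and $D^{(h)}z^h\to z'$ in $T$, with $D^{(h)}\in\mathcal G(T)$. Invariance and (C) give $F(z)=F(z')$. Pass to a subsequence along which every diagonal entry converges in $[0,\infty]$.

If the entry of an input $i$ tends to $0$, then $D^{(h)}(z^h+e_i)\to z'$. Hence $F(z+e_i)=F(z')=F(z)$, contrary to (SM). Exchanging the two sequences and using the inverse matrices shows that no input entry tends to $\infty$.

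If the entry of an output tends to $\infty$, apply $D^{(h)}$ to an activity at which that output is positive. We obtain activities of $T$ with bounded inputs and unbounded outputs. By free disposal, this contradicts the boundedness of the output sets. The inverse matrices exclude the limit $0$. Thus the action is proper.

*Sufficiency.* We use the following theorem of Levin (1983). Let $\trianglelefteq$ be a reflexive and transitive relation with closed graph on a locally compact, second countable Hausdorff space. Then there is a continuous function $\psi$ into $[0,1]$ such that $a\trianglelefteq b$ implies $\psi(a)\le\psi(b)$, with strict inequality unless also $b\trianglelefteq a$.

The set $T$ is such a space, and $\mathcal G(T)$ is closed among the positive diagonal matrices. The activities of $T$ that dominate points of a compact subset of $T$ form a compact set. Indeed, their inputs and outputs are bounded, and their output vectors are bounded away from $0$. In particular, $\partial^s(T)\ne\emptyset$. Define
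$$
z\trianglelefteq z'\iff z'\in\partial^s(T)\ \text{ or }\ z\preceq Dz'\text{ for some }D\in\mathcal G(T).
$$
The group preserves $\partial^s(T)$. Hence, if $z$ is efficient and $z\trianglelefteq z'$, then $z'$ is efficient. It follows that $\trianglelefteq$ is transitive, and it is clearly reflexive.

To see that its graph is closed, let $p^h\trianglelefteq q^h$ with $p^h\to p$ and $q^h\to q$ in $T$. If infinitely many $q^h$ are efficient, then so is $q$. Otherwise $p^h\preceq D^{(h)}q^h$ for large $h$. By compactness, a subsequence of $D^{(h)}q^h$ converges in $T$. By properness, a further subsequence of $D^{(h)}$ converges to some $D\in\mathcal G(T)$. Then $p\preceq Dq$.

No $D\in\mathcal G(T)$ satisfies $z\prec Dz$. Otherwise all $D^hz$ would lie in the compact set $S(z)$. By properness, a subsequence of the powers $D^h$ would converge to a positive diagonal matrix. This forces $D$ to be the identity.

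Let $\psi$ be given by Levin's theorem. It is $\mathcal G(T)$-invariant and takes a constant value $\bar\psi$ on $\partial^s(T)$. It is smaller than $\bar\psi$ elsewhere. If $z\prec z'$, then $z\trianglelefteq z'$. The reverse relation fails, because $z$ is inefficient and $z\prec z'\preceq Dz$ is impossible. Therefore $F:=(1+\psi)/(1+\bar\psi)$ satisfies (I), (SM) and (C). ∎

### C.2. Proof of Theorem 9

The closure of $T$ is a pointed polyhedral cone. An efficient activity is a positive combination of extreme rays of this cone. None of these rays is dominated in the cone, since otherwise the activity would be dominated. In particular, each has a nonzero output vector. Hence $T$ consists of the activities $z\in\Omega$ with $z\preceq q$ for some nonnegative combination $q$ of $\mathcal E$.

The zero pattern of $\Gamma$ is symmetric. If $\Gamma$ is reducible, the variables therefore split into two nonempty groups such that each vector of $\mathcal E$ is supported in one group. Doubling all variables of either group preserves $T$.

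Fix $q\in\mathcal E$, and let $Z$ be the group that does not contain its support. The group $Z$ contains an input $i$. Indeed, if it contains an output, then some vector of $\mathcal E$ produces that output, is supported in $Z$, and has a nonzero input. Doubling the variables of $Z$ maps $q+e_i$ to $q+2e_i$. A units-invariant measure gives these two activities the same score, so (SM) fails.

Suppose that $\Gamma$ is irreducible. It has a positive diagonal, so one of its powers is positive and the weights are well defined. Replacing $T$ by $DT$ replaces $\Gamma$ by $D\Gamma D^{-1}$. It therefore replaces $(\hat v,\hat u)$ by $D_1(\hat v,\hat u)D^{-1}$, which leaves (8) unchanged.

Put $\chi(z):=\hat uy/\hat vx$. This function is positive and continuous on $T$, and $z\prec z'$ implies $\chi(z)<\chi(z')$. We have
$$
F^\sharp(z)=\frac{\chi(z)}{\max\{\chi(z')\mid z'\in S(z)\}}.
$$
The ratio equals $1$ exactly when $S(z)=\{z\}$, which gives (I). An improvement of $z$ raises the numerator and does not raise the denominator, which gives (SM). Hoffman's theorem gives (C). ∎
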